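# A 5/2-approximation for weighted matching interdiction in general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the edge interdiction problem for matchings, edges of bounded total cost are removed from an undirected graph so as to minimize the weight of a maximum matching in the remaining graph. We present a deterministic, strongly polynomial 5/2-approximation. It applies to all graphs and to arbitrary positive integer weights and costs, and it never exceeds the budget. Zenklusen gave a 4-approximation for unit weights, and Dinitz and Gupta gave an $O(1)$-approximation for arbitrary weights by interdicting the fractional matching relaxation. Our analysis works with integral matchings and does not pay the integrality gap of that relaxation. Its main tool is a covering lemma, derived from Edmonds' dual, which allows a local ratio argument to be combined with a knapsack relaxation.

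*Keywords:* Maximum weight matching; Interdiction; Approximation algorithm; Local ratio; Partial covering

## 1. Introduction

An instance of the *edge interdiction problem* consists of an undirected graph $G=(V,E)$, weights $w:E\to\mathbb N$, interdiction costs $c:E\to\mathbb N$ and a budget $B\in\mathbb Z_+$, where $\mathbb N$ denotes the positive integers. Let $\nu(G)$ be the largest weight of a matching in $G$. We look for a set of edges attaining

$$\nu_B^E(G)=\min\{\nu(G-R)\mid R\subseteq E,\ c(R)\le B\}.$$

An $\alpha$-approximation is a polynomial algorithm that returns a set $R$ with $c(R)\le B$ and $\nu(G-R)\le\alpha\,\nu_B^E(G)$. A *maximum matching* always means one of maximum weight.

The number $\nu_B^E(G)$ measures how much of the value of an optimal pairing is certain to survive a limited loss of edges. The same question has been studied for many other problems, including spanning trees [9] and knapsacks [12].

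The edge interdiction problem was introduced by Zenklusen [13], who showed that it is strongly NP-hard even for unit weights and costs. For unit weights, he gave a 4-approximation in general graphs and a 2-approximation in bipartite graphs. For arbitrary weights, he gave an FPTAS on graphs of bounded treewidth. Pan and Schild [10] obtained a pseudo-polynomial approximation scheme on planar graphs. Chestnut and Zenklusen [4] gave pseudoapproximations, which may exceed the budget, for a class of interdiction problems with $\{0,1\}$-objectives. Parameterized aspects are studied in [8].

The closest earlier result is due to Dinitz and Gupta [5]. They approximate the interdiction of packing linear programs with a guarantee that depends on the sparsity of the constraints, and deduce an $O(1)$-approximation for matchings with arbitrary weights. This route passes through fractional matchings, so in general graphs its guarantee is multiplied by the integrality gap of that relaxation, which is $3/2$.

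Our goal is a small explicit factor for the unrestricted problem. We present a deterministic, strongly polynomial 5/2-approximation for arbitrary graphs, weights and costs (Theorem 7). The factor is smaller than the factor 4 of [13], although the assumption of unit weights is dropped. To our knowledge, no guarantee this small has been published for weighted general graphs. We do not claim that 5/2 is optimal, or that it improves the bounds for special classes such as unit-weight bipartite graphs.

As in [5], we view interdiction as a partial covering problem: values are assigned to the vertices, and the edges whose weight they do not cover are removed. The values are raised gradually. In each step, a knapsack relaxation either lets us complete the current values to a good solution, or gives a direction in which they can be raised safely. Raising their sum by $\delta$ in this direction lowers the residual matching weight of an optimal solution by at least $2\delta/5$.

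This is a local ratio argument in the spirit of Bar-Yehuda's algorithm for partial cover [3]. We also use the greedy algorithm for the multiple-choice knapsack relaxation [11] and the pipage rounding of Ageev and Sviridenko [1]. The step that makes these tools work for weighted non-bipartite matchings is Lemma 1. It turns Edmonds' odd-set variables into vertex values that vanish outside a given maximum matching.

Section 2 proves this lemma. Section 3 treats a single step of the algorithm, and Section 4 gives the complete algorithm and its analysis. Section 5 discusses a limit of the method.

## 2. Covers

In this section, we introduce the two kinds of vertex vectors used in the paper. The first describes the output of the algorithm, and the second describes an optimal solution.

Let $n=|V|$. For $x\in\mathbb R_+^V$ and $U\subseteq V$, we write $x(U)=\sum_{v\in U}x(v)$ and $\operatorname{supp}(x)=\{v\mid x(v)>0\}$. Inequalities between vectors are meant componentwise. The set of vertices met by a matching $M$ is denoted by $V(M)$.

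For $m\in\mathbb R_+^V$, define the *reduced weights* and the associated removal set by

$$w^m(uv)=\max\{0,\ w(uv)-m(u)-m(v)\},\qquad R(m)=\{e\in E\mid w^m(e)>0\}.$$

We call $m$ *admissible* if $c(R(m))\le B$. Every edge $uv\notin R(m)$ satisfies $w(uv)\le m(u)+m(v)$. Summing over a matching gives

$$\nu(G-R(m))\le m(V).\tag{1}$$

It therefore suffices to find an admissible vector of sum at most $\frac52\nu_B^E(G)$.

Let $H=(V,F)$ be a graph with weights $\omega:F\to\mathbb R_+$. A vector $d\in\mathbb R_+^V$ is a *power cover* of $(H,\omega)$ if

$$\max\{d(u),d(v)\}\ge\omega(uv)\qquad\text{for all }uv\in F;$$

see [2] for this notion. The greedy matching algorithm yields a power cover whose sum is at most twice the maximum matching weight. We need one that is, in addition, supported on a prescribed maximum matching.

**Lemma 1.** *Let $M$ be a maximum matching of $(H,\omega)$. There is a power cover $d$ of $(H,\omega)$ with $\operatorname{supp}(d)\subseteq V(M)$ and $d(V)\le2\omega(M)$.*

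**Proof.** Let $\mathcal O$ be the family of subsets of $V$ of odd cardinality at least three. By Edmonds' description of the matching polytope [6] and linear programming duality, there are $y\in\mathbb R_+^V$ and $z\in\mathbb R_+^{\mathcal O}$ with

$$y(u)+y(v)+\sum_{S\in\mathcal O:\ u,v\in S}z_S\ \ge\ \omega(uv)\qquad\text{for all }uv\in F,\tag{2}$$

$$y(V)+\sum_{S\in\mathcal O}\frac{|S|-1}{2}\,z_S=\omega(M).\tag{3}$$

By complementary slackness, $y$ vanishes outside $V(M)$, and each set $S$ with $z_S>0$ contains $(|S|-1)/2$ edges of $M$. Such a set thus has at most one vertex outside $V(M)$.

Order the vertices so that those outside $V(M)$ come first and $y$ is nondecreasing. Let $\operatorname{first}(S)$ be the first vertex of $S$ in this order, and define

$$d(v)=2y(v)+\sum_{S\in\mathcal O:\ v\in S,\ v\ne\operatorname{first}(S)}z_S .$$

Each $z_S$ is counted at $|S|-1$ vertices, so $d(V)=2\omega(M)$ by (3).

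If $v\notin V(M)$, then $y(v)=0$, and $v$ is the first vertex of every set $S\ni v$ with $z_S>0$. Hence $d(v)=0$.

Finally, let $uv\in F$, where $u$ comes after $v$. Then $y(u)\ge y(v)$, and $u$ is not the first vertex of any set containing both $u$ and $v$. So $d(u)$ is at least the left-hand side of (2), and $d(u)\ge\omega(uv)$. ∎

## 3. Rounding

In this section, we show that a given vector can either be completed cheaply to an admissible one, or else yields a direction in which to increase it.

Fix a rational vector $a\in\mathbb R_+^V$ and a rational number $\tau\ge0$. Let $\omega=w^a$ and $E^+=R(a)$. A vector $y\in\mathbb R_+^V$ *covers* an edge $uv\in E^+$ if $y(u)+y(v)\ge\omega(uv)$. The set $R(a+y)$ consists of the edges of $E^+$ that are not covered by $y$. Thus $a+y$ is admissible if and only if the covered edges have total cost at least

$$D=c(E^+)-B .$$

For $v\in V$ and $s\in[0,\tau]$, let

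$$f_v(s)=c(\{e\in E^+\mid v\in e,\ \omega(e)\le s\}).$$

This is the cost of the edges that $v$ covers on its own when it receives the value $s$. The function $f_v$ is nondecreasing, and $f_v(0)=0$.

All computations in this section use a number of arithmetic operations and comparisons that is polynomial in $|V|+|E|$. The first lemma is the classical greedy solution of the multiple-choice knapsack relaxation [11], in the form that we need.

**Lemma 2.** *Given $Q\ge0$, one can compute $t\in[0,\tau]^V$ and $\lambda\ge0$ such that*

(i) *for each $v\in V$, the value $t(v)$ maximizes $f_v(s)-\lambda s$ over $s\in[0,\tau]$;*

(ii) *$t(V)\le Q+\tau$ and $\lambda\,t(V)\ge\lambda Q$.*

**Proof.** Let $h_v$ be the upper concave envelope of the points $(s,f_v(s))$, where $s$ is $0$, $\tau$, or the reduced weight $\omega(e)\le\tau$ of an edge at $v$. The function $h_v$ is piecewise linear and nondecreasing. It satisfies $h_v\ge f_v$ on $[0,\tau]$, with equality at $0$ and at the endpoints of its maximal linear pieces. The *length* of a piece is the length of its interval.

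Sort the pieces of positive slope of all the functions $h_v$ by nonincreasing slope. Select pieces in this order until their total length exceeds $Q$ or none is left. If the total length exceeds $Q$, let $\lambda$ be the slope of the last selected piece. Otherwise, let $\lambda=0$.

By concavity, the selected pieces of $h_v$ form an interval $[0,t(v)]$, where $t(v)=0$ if none is selected. Selected pieces have slope at least $\lambda$, and all other pieces have slope at most $\lambda$. Hence $t(v)$ maximizes $h_v(s)-\lambda s$. Since $f_v\le h_v$ with equality at $t(v)$, we obtain (i).

Each piece has length at most $\tau$, so $t(V)\le Q+\tau$. If $\lambda>0$, then $t(V)>Q$. This proves (ii). ∎

The sum $\sum_v f_v(t(v))$ may count an edge twice. The next lemma halves $t$ in two ways, by halving every entry or by keeping only some entries, and takes the better result.

**Lemma 3.** *Given $t\in[0,\tau]^V$, one can compute $y\in\mathbb R_+^V$ with $y(V)\le\frac12t(V)+\tau$ that covers edges of total cost at least $\frac25\sum_{v\in V}f_v(t(v))$.*

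**Proof.** For $e\in E^+$, let $N(e)=\{v\in e\mid t(v)\ge\omega(e)\}$. Since $\omega(e)>0$, this is a subset of $W=\operatorname{supp}(t)$. For $i=1,2$, let $C_i$ be the total cost of the edges $e\in E^+$ with $|N(e)|=i$. Then

$$\sum_{v\in V}f_v(t(v))=C_1+2C_2 .$$

The vector $y_1=t/2$ covers every edge with $|N(e)|=2$. It therefore covers cost at least $C_2$.

A second vector is obtained by pipage rounding [1]. For $x\in[0,1]^W$, define

$$P(x)=\sum_{e\in E^+}c(e)\Bigl(1-\prod_{v\in N(e)}(1-x(v))\Bigr).$$

Start with $x(v)=\frac12$ for all $v\in W$. Then $P(x)=\frac12C_1+\frac34C_2$ and $\sum_{v\in W} t(v)x(v)=\frac12t(V)$.

Suppose that two entries $x(u)$ and $x(v)$ are fractional. Replacing them by $x(u)+\theta/t(u)$ and $x(v)-\theta/t(v)$ preserves $\sum_{v\in W} t(v)x(v)$. As a function of $\theta$, the value of $P$ is a polynomial of degree at most two whose quadratic coefficient is

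$$\frac{c(\{e\in E^+\mid N(e)=\{u,v\}\})}{t(u)\,t(v)}\ \ge\ 0 .$$

It is thus convex. We can therefore move $\theta$ to one end of the interval on which $x\in[0,1]^W$ without decreasing $P$. This makes one more entry integral.

After at most $n$ such moves, at most one fractional entry remains. Round it up to $1$, which does not decrease $P$. Let $y_2(v)=t(v)x(v)$ for $v\in W$, and $y_2(v)=0$ otherwise. Then $y_2(V)\le\frac12t(V)+\tau$, and $y_2$ covers cost at least $P(x)\ge\frac12C_1+\frac34C_2$.

The better of $y_1$ and $y_2$ covers cost at least

$$\frac15\,C_2+\frac45\Bigl(\frac12C_1+\frac34C_2\Bigr)=\frac25\,(C_1+2C_2).\qquad∎$$

**Lemma 4.** *Given $a$, $\tau$ and $K\ge0$, one can compute one of the following.*

(a) *An admissible vector of sum at most $a(V)+\frac52K+\frac32\tau$.*

(b) *A vector $\pi\in\mathbb R_+^V$ such that*

$$\pi(\operatorname{supp}(d))>\tfrac25\,\pi(V)$$

*whenever $R\subseteq E$ satisfies $c(R)\le B$ and $d\in[0,\tau]^V$ is a power cover of $(G-R,w^a)$ with $d(V)\le2K$.*

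**Proof.** Apply Lemma 2 with $Q=5K$ to obtain $t$ and $\lambda$.

Suppose first that $\sum_vf_v(t(v))\ge\frac52D$. Lemma 3 gives a vector $y$ that covers cost at least $D$ and satisfies

$$y(V)\le\tfrac12(5K+\tau)+\tau=\tfrac52K+\tfrac32\tau .$$

Then $a+y$ is as required in (a).

Otherwise, define $\pi(v)=f_v(t(v))-\lambda t(v)$. By Lemma 2(i), we have $f_v(s)\le\pi(v)+\lambda s$ for all $s\in[0,\tau]$. Taking $s=0$ shows that $\pi\ge0$. By Lemma 2(ii),

$$\pi(V)+5\lambda K\ \le\ \pi(V)+\lambda t(V)\ =\ \sum_{v\in V}f_v(t(v))\ <\ \tfrac52D.\tag{4}$$

Let $R$ and $d$ be as in (b). Every edge $e\in E^+\setminus R$ has an endpoint $v$ with $d(v)\ge\omega(e)>0$. Consequently,

$$D\ \le\ c(E^+\setminus R)\ \le\sum_{v\in\operatorname{supp}(d)}f_v(d(v))\ \le\ \pi(\operatorname{supp}(d))+2\lambda K .$$

Together with (4), this gives $\pi(\operatorname{supp}(d))\ge D-2\lambda K>\frac25\pi(V)$. ∎

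## 4. A 5/2-approximation

In this section, we apply Lemma 4 repeatedly. This first gives the factor 5/2 up to an additive error, which we then remove by enumerating four edges.

For the analysis, fix an optimal removal set $R^*$. Let $g(m)$ be the weight of a maximum matching of $(G-R^*,w^m)$, and define the potential

$$\Phi(m)=m(V)+\tfrac52\,g(m).$$

The function $g$ is nonincreasing in $m$, and $\Phi(0)=\frac52\nu_B^E(G)$. The algorithm never evaluates $g$ or $\Phi$.

### 4.1. Raising the vertex values

The following procedure takes a starting vector $\bar m\in\mathbb R_+^V$, a bound $\tau\ge0$, a step size $\eta>0$ and a number $A\ge0$. The number $A$ is a guess for an upper bound on $\Phi(\bar m)$.

**Procedure** $\mathrm{Raise}(\bar m,\tau,\eta,A)$. Set $m=\bar m$ and repeat the following steps.

1. If $m(V)>A$, stop with failure.
2. Set $K=\frac25(A-m(V))$, and set $a(v)=\eta\,(\lceil m(v)/\eta\rceil+1)$ for all $v\in V$.
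3. Apply Lemma 4 to $a$, $\tau$ and $K$. In case (a), return the admissible vector.
4. In case (b), stop with failure if $\pi=0$. Otherwise, replace $m$ by $m+\eta\,\pi/\|\pi\|_\infty$.

The vector $a$ satisfies

$$m(v)+\eta\le a(v)\le m(v)+2\eta\qquad\text{for all }v\in V.\tag{5}$$

The lower bound lets us apply Lemma 4(b) to a matching that is maximum *after* the update of $m$.

**Lemma 5.** *The procedure applies Lemma 4 at most $A/\eta+1$ times. Any vector it returns is admissible and has sum at most $A+2n\eta+\frac32\tau$. If $\Phi(\bar m)\le A$ and $w^{\bar m}(e)\le\tau$ for all $e\in E\setminus R^*$, then it does not fail.*

**Proof.** Each update increases $m(V)$ by at least $\eta$, which gives the first claim. By Lemma 4(a) and (5), a returned vector is admissible and has sum at most

$$m(V)+2n\eta+\tfrac52K+\tfrac32\tau=A+2n\eta+\tfrac32\tau .$$

For the last claim, we show that $\Phi(m)\le A$ holds throughout. Consider an iteration that starts with $\Phi(m)\le A$. Then $m(V)\le A$, so step 1 does not fail. Moreover, $g(m)\le K$.

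Suppose that case (b) occurs. Let $m'$ be the updated vector if $\pi\ne0$, and let $m'=m$ otherwise. By (5),

$$\bar m\le m\le m'\le a .$$

Let $M$ be a maximum matching of $(G-R^*,w^{m'})$ that contains no edge of reduced weight zero. Take the power cover that Lemma 1 provides for $M$, and let $d$ be obtained from it by lowering all entries larger than $\tau$ to $\tau$.

On $E\setminus R^*$ we have $w^a\le w^{m'}\le w^{\bar m}\le\tau$. Hence $d$ is a power cover of $(G-R^*,w^a)$. It satisfies $\operatorname{supp}(d)\subseteq V(M)$ and

$$d(V)\le2g(m')\le2g(m)\le2K .$$

Lemma 4(b) now gives

$$\pi(V(M))>\tfrac25\,\pi(V).\tag{6}$$

In particular $\pi\neq0$, so step 4 does not fail.

Let $r=m'-m$, which is a positive multiple of $\pi$. Every edge $uv\in M$ has $w^{m'}(uv)>0$, and therefore $w^m(uv)=w^{m'}(uv)+r(u)+r(v)$. Summing over $M$ and using (6), we obtain

$$g(m)\ \ge\ w^m(M)\ =\ g(m')+r(V(M))\ \ge\ g(m')+\tfrac25\,r(V).$$

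Thus $\Phi(m')\le\Phi(m)\le A$. ∎

### 4.2. The starting vector

With every sequence $(e_1,e_2,e_3,e_4)\in E^4$, repetitions allowed, we associate vectors $m_0,\dots,m_4$ and numbers $\tau_1,\dots,\tau_4$. Set $m_0=0$. For $j=1,\dots,4$, let $\tau_j=w^{m_{j-1}}(e_j)$, and obtain $m_j$ from $m_{j-1}$ by adding $\tau_j$ at both endpoints of $e_j$. Note that $\tau_1=w(e_1)>0$.

**Lemma 6.** *If $R^*\ne E$, there is a sequence in $E^4$ such that $w^{m_4}(e)\le\tau_4$ for all $e\in E\setminus R^*$, $\nu_B^E(G)\le n\tau_1/2$, and*

$$\Phi(m_4)\le\tfrac52\,\nu_B^E(G)-\tfrac12\tau_1-\tfrac32\tau_4 .$$

**Proof.** Choose $e_j$ to be an edge of $E\setminus R^*$ with the largest reduced weight $w^{m_{j-1}}$. Reduced weights do not increase from one step to the next. Hence $\tau_1\ge\tau_2\ge\tau_3\ge\tau_4$, and $w^{m_4}\le\tau_4$ on $E\setminus R^*$. A matching of $G-R^*$ has at most $n/2$ edges, each of weight at most $\tau_1$, so $\nu_B^E(G)\le n\tau_1/2$.

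With respect to $m_j$, every edge of $E\setminus R^*$ that meets an endpoint of $e_j$ has reduced weight zero. So $(G-R^*,w^{m_j})$ has a maximum matching that avoids both endpoints of $e_j$. Adding $e_j$ to it shows that $g(m_{j-1})\ge g(m_j)+\tau_j$. Therefore

$$\Phi(m_j)\le\Phi(m_{j-1})+2\tau_j-\tfrac52\tau_j=\Phi(m_{j-1})-\tfrac12\tau_j .$$

The claim follows by summing over $j$ and using $\tau_2+\tau_3+\tau_4\ge3\tau_4$. ∎

### 4.3. The algorithm

**Theorem 7.** *There is a deterministic, strongly polynomial algorithm that, given a graph $G=(V,E)$, weights $w:E\to\mathbb N$, costs $c:E\to\mathbb N$ and a budget $B\in\mathbb Z_+$, returns a set $R\subseteq E$ with*

$$c(R)\le B\qquad\text{and}\qquad\nu(G-R)\le\tfrac52\,\nu_B^E(G).$$

**Proof.** If $c(E)\le B$, return $E$. Otherwise $R^*\neq E$, and we proceed as follows. For every sequence in $E^4$, set $\eta=\tau_1/(4n+2)$ and run $\mathrm{Raise}(m_4,\tau_4,\eta,A)$ for every

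$$A\in\{0,\eta,2\eta,\dots,8n^2\eta\}.$$

Among all returned vectors, let $y$ have the smallest sum, and output $R(y)$.

We first prove the guarantee. Consider the sequence of Lemma 6, and let $A$ be the smallest multiple of $\eta$ with $A\ge\Phi(m_4)$. Since $\eta\le\tau_1/2$,

$$A\le\Phi(m_4)+\eta\le\tfrac52\,\nu_B^E(G)\le\tfrac54\,n(4n+2)\,\eta\le8n^2\eta .$$

So this value of $A$ is tried. By Lemma 5, the corresponding run returns an admissible vector of sum at most

$$\Phi(m_4)+(2n+1)\eta+\tfrac32\tau_4=\Phi(m_4)+\tfrac12\tau_1+\tfrac32\tau_4\le\tfrac52\,\nu_B^E(G).$$

Hence $y$ exists and $y(V)\le\frac52\nu_B^E(G)$. Every returned vector is admissible, so $c(R(y))\le B$. The bound on $\nu(G-R(y))$ follows from (1).

We now bound the running time. There are $O(|E|^4n^2)$ runs, and each applies Lemma 4 at most $8n^2+1$ times. The ceilings in step 2 are at most $8n^2$, so they can be found by comparisons. The total number of arithmetic operations is thus polynomial in $|V|+|E|$.

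It remains to bound the size of the numbers. In every iteration, the entries of $a$ are multiples of $\eta$ of size at most $(8n^2+1)\eta$. The reduced weights $w^a(e)$ and the values $t(v)$ are therefore multiples of $1/(4n+2)$, bounded by the largest weight. The multiplier $\lambda$ is zero or a sum of costs divided by a difference of two such numbers. During pipage rounding, the products $t(v)x(v)$ remain multiples of $1/(8n+4)$ in $[0,\tau_4]$.

So the encoding length of $\pi$, and of each increment of $m$, is bounded by a polynomial in the input size that does not depend on the iteration. The vector $m$ is the sum of $m_4$ and $O(n^2)$ such increments. Thus $m$ and $K$ also have polynomial encoding length. ∎

## 5. Conclusions

We have shown that the edge interdiction problem can be approximated within a factor of 5/2 for all graphs, weights and costs. Since (1) also holds for fractional matchings, even the maximum weight of a fractional matching in the remaining graph is at most $\frac52\nu_B^E(G)$.

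The constant $\frac25$ in Lemma 3 cannot be increased. To see this, take the complete graph on $n$ vertices, with $n$ a large multiple of five and with unit weights and costs. Let $a=0$ and $\tau=1$, and let $t$ be the characteristic vector of $4n/5$ vertices. Then $\sum_vf_v(t(v))=\frac45n(n-1)$.

The edges covered by a vector of sum at most $k=2n/5+1$ contain no matching with more than $k$ edges. By a theorem of Erdős and Gallai [7], a graph on $n\ge2k+1$ vertices with this property has at most

$$\max\Bigl\{\binom{2k+1}{2},\ \binom k2+k(n-k)\Bigr\}$$

edges. For our choice of $k$, this is $\frac{8}{25}n^2+O(n)$, which is a fraction $\frac25+o(1)$ of $\sum_vf_v(t(v))$.

This example limits only the rounding lemma. Whether the problem admits a factor below 5/2 in weighted general graphs is left open.
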